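# Normalized Iterative Hard Thresholding: Phase Transitions up to the Information-Theoretic Limit

Claude

*Autonomous unpublished manuscript*

*Abstract*—Normalized Iterative Hard Thresholding (NIHT) is stable for essentially every measurement matrix, but its known recovery guarantees are much weaker than those of $\ell_1$ minimization. We show that the algorithm can go far beyond $\ell_1$ minimization. The relevant parameter is the largest number $\theta$ of coefficients whose magnitudes lie within one octave. For $M\times N$ Gaussian matrices with $M/N$ fixed, we prove that the phase transition of NIHT for $K$-sparse signals tends to the limit $K=M$ as $\theta/M\to0$. For $K=N^a$ and $\theta=N^b$, we prove that recovery from every starting point has a sharp transition at $M/K=1+4(1-a)/(a-b)$, with no logarithmic factor. Random column gains remove the assumption on the signal. With such gains and a gradually increased sparsity level, NIHT recovers any fixed $K$-sparse vector from $(1+\epsilon)K$ measurements, with noise amplification polynomial in $N/K$.

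*Index Terms*—Compressed sensing, iterative hard thresholding, phase transitions, sparse inverse problems.

## I. INTRODUCTION

COMPRESSED sensing asks for an estimate of a vector $x\in\mathbb R^N$ with at most $K$ nonzero entries, given $M<N$ observations

$$y=\Phi x+e. \tag{1}$$

At least $K$ observations are needed, even if the support is known. For Gaussian $\Phi$, $\ell_1$ minimization needs considerably more. Its phase transition is at $K\approx0.39M$ when $N=2M$, and at $M\sim2K\log(N/K)$ when $K\ll N$ [2].

Blumensath and Davies [1] introduced NIHT as a fast alternative. They proved that it converges under mild rank conditions, and that it recovers $x$ when $\Phi$ is close to a multiple of an isometry on sparse vectors. Their main interest was the region between these two results. There, their simulations showed a phase transition comparable to that of $\ell_1$ minimization, which moved with the distribution of the nonzero coefficients (see also [5]). Later analyses [3], [4] give lower bounds on this transition, but these remain far below the $\ell_1$ curve.

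We ask how far the transition can move. Call $x$ *$\theta$-spread* if no interval $(u/2,u]$, $u>0$, contains more than $\theta$ of the magnitudes $|x_i|$. We prove the following.

1. Poor conditioning of $\Phi$ is overcome by a number of spare support positions proportional to $\theta$, rather than to $K$ (Theorem 1).
2. For every fixed $M/N$ and every fixed $K/M<1$, NIHT recovers sufficiently spread signals from Gaussian measurements (Theorem 2).
3. For sublinear sparsity, global convergence on spread signals has a sharp threshold, which we find in closed form (Theorem 3).
4. With random column gains, the limit $M/K\to1$ is reached for every fixed signal (Corollary 4 and Theorem 5).

To our knowledge, these are the first results that place the phase transition of NIHT above that of $\ell_1$ minimization.

## II. NORMALIZED ITERATIVE HARD THRESHOLDING

Norms without a subscript are Euclidean. The vector $v_\Gamma$ agrees with $v$ on $\Gamma$ and is zero elsewhere, $\Phi_\Gamma$ consists of the columns $\phi_j$ with $j\in\Gamma$, and $H_k$ retains $k$ entries of largest magnitude.

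The algorithm has a sparsity level $k$ and two constants $0<c<1$ and $\kappa>1/(1-c)$. These two constants are fixed throughout, and all other constants may depend on them. The state is a set $\Gamma$ of $k$ indices and a vector $z$ supported on $\Gamma$. Put $r=y-\Phi z$ and $g=\Phi^Tr$. If $g=0$, the state is unchanged. Otherwise, one iteration is as follows.

- Set $d=g_\Gamma$ and $\mu=\|d\|^2/\|\Phi d\|^2$.
- Propose $z'=H_k(z+\mu g)$, with $\Gamma'$ the set of retained indices. If $\Gamma'=\Gamma$, accept.
- Otherwise, accept if
$$\mu\|\Phi(z'-z)\|^2\le(1-c)\|z'-z\|^2. \tag{2}$$
If (2) fails, divide $\mu$ by $\kappa(1-c)$ and recompute the proposal, repeating until (2) holds.

The case $g_\Gamma=0$ is not specified in [1]. In this case we use $d=H_1(g)$. We write $x^n$ for the iterates and $r^n$ for their residuals.

### A. Conditions on $\Phi$

Let $\alpha_j$ and $\beta_j$ be the smallest and largest values of $\|\Phi v\|$ over $j$-sparse unit vectors. We use two properties of the line search, both from [1]. First, every accepted step satisfies

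$$\mu\|\Phi(z'-z)\|^2\le\|z'-z\|^2. \tag{3}$$

Second, suppose that $\|\Phi v\|\le\beta\|v\|$ holds for $v=d$ and for every proposed increment $v=z'-z$. A rejected step then exceeds $(1-c)/\beta^2$, so the accepted step satisfies

$$\mu\ge\frac1{\kappa\beta^2}. \tag{4}$$

In particular, (4) always holds with $\beta=\beta_{2k}$.

### B. Known Recovery Guarantees

The recovery theorem of [1] takes $k=K$ and requires $\beta_{2K}^2/\alpha_{2K}^2<5/4$. Cartis and Thompson [4] improved on restricted isometry analyses for Gaussian matrices by studying the stable points of the iteration.

Jain, Tewari and Kar [6] showed that hard thresholding tolerates any restricted condition number $\chi$ if $k$ is of order $\chi^2K$. This order is tight in the worst case [7]. A regularized variant needs only order $\chi K$ [8]. Under a small-set expansion hypothesis, no polynomial-time method for sparse least squares achieves $\chi^{1-\epsilon}K$ [9].

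### C. Discussion

Each of these guarantees needs $\Phi$ to be injective on vectors whose sparsity is a multiple of $K$, so none can approach $K=M$. The multiple arises because the proofs exchange all missing coefficients at once. We exchange only the few octaves of missing coefficients that dominate the residual.

## III. RECOVERY OF SPREAD SIGNALS

### A. Conditions on $x$

If $x^*_1\ge x^*_2\ge\cdots$ are the ordered magnitudes, then $x$ is $\theta$-spread exactly when $x^*_{i+\theta}\le x^*_i/2$ for all $i$. The property passes to subvectors. It says nothing about the support or the signs.

Every $K$-sparse vector is $K$-spread. The first $K$ terms of the power law $x_i=i^{-p}$, which is used in the experiments of [1], form a $\theta$-spread vector with $\theta\le1+K/p$.

### B. Signal Recovery Guarantee

For $\chi\ge1$ and an integer $\theta\ge1$, define

$$t=\theta\left\lceil4+\tfrac12\log_2\chi\right\rceil,\qquad s=\lceil16\chi^2t\rceil. \tag{5}$$

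*Theorem 1:* Suppose that

$$k\ge K+s\qquad\text{and}\qquad\kappa\beta_{2k}^2/\alpha_{k+t}^2\le\chi. \tag{6}$$

Then, for every $K$-sparse $\theta$-spread $x$, every $e$ and every starting state,

$$\|x-x^n\|\le\frac{2}{\alpha_{k+t}}\exp\left(-\frac n{108\chi}\right)\|r^0\|+\frac{14}{\alpha_{k+t}}\|e\|. \tag{7}$$

The proof is in Appendix A.

The number of spare positions $s$ does not depend on $K$, and the lower isometry constant is needed only at order $k+t$. Both $k$ and $k+t$ can therefore be close to $K$, however large $\chi$ is. The algorithm does not need to know $\theta$ or $\chi$. For a signal that is not sparse, the theorem applies to $H_K(x)$ with noise $e+\Phi(x-H_K(x))$.

## IV. PHASE TRANSITIONS

From now on, $\Phi$ has independent $\mathcal N(0,1/M)$ entries.

### A. Linear Sparsity

*Theorem 2:* For all $\delta,\rho\in(0,1)$ there are $q,C>0$ with the following property. Let $\delta N\le M\le N$, $K\le k\le\rho M$ and $\theta\le qM$.

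(a) Fix a $K$-sparse $\theta$-spread vector $x$. With probability at least $1-C\exp(-M/C)$, for every $e$ and every starting state,

$$\|x-x^n\|\le C\exp(-n/C)\|r^0\|+C\|e\|. \tag{8}$$

(b) If $k\ge K+C\theta$, then with the same probability (8) holds for all $K$-sparse $\theta$-spread vectors simultaneously.

The proof is in Appendix B. It permits $q=\exp(-C_0/(\delta(1-\rho)))$ for a constant $C_0$.

Part (a) includes the protocol of [1], in which $k=K$ and $x^0=0$. Suppose that the nonzero coefficients are drawn independently from a law that gives each octave of magnitudes probability at most $q/2$. A sufficiently wide log-normal law is an example. By the Glivenko–Cantelli theorem, such a signal is spread enough with probability tending to one. Thus, for every $\rho<1$, there is a fixed coefficient law for which NIHT succeeds at $K/M=\rho$. In contrast, the success of $\ell_1$ minimization does not depend on the magnitudes.

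Part (b) holds even for $K>M/2$, where general $K$-sparse vectors are no longer all determined by their measurements.

### B. Sublinear Sparsity

*Theorem 3:* Fix $0\le b<a<1$ and $\lambda>1$. Let $N\to\infty$ with

$$K=N^{a+o(1)},\qquad\theta=N^{b+o(1)},\qquad M/K\to\lambda,$$

and run NIHT on $y=\Phi x$ with $k=K+\lceil K/\log^2N\rceil$. Put

$$\lambda^\star=1+\frac{4(1-a)}{a-b}. \tag{9}$$

The following hold with probability tending to one.

(a) If $\lambda>\lambda^\star$, then NIHT converges to $x$ for every $K$-sparse $\theta$-spread $x$ and every starting state. Moreover, (7) holds with $\chi$ and $1/\alpha_{k+t}$ polynomial in $N$.

(b) If $\lambda<\lambda^\star$, then there are a $K$-sparse $\theta$-spread $x$, a set $\Gamma$ and a nonempty open set of starting vectors in $\mathbb R^\Gamma$ from which NIHT does not converge to $x$.

The proof is in Appendix C.

For example, with $K=N^{1/2}$ and $\theta=N^{1/4}$, the threshold is $M=9K$. On the same signals, $\ell_1$ minimization needs about $K\log N$ measurements.

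### C. Arbitrary Signals

Spread can be supplied by the measurement system. Let $W$ be diagonal with entries $2^{-\omega_j}$, where the $\omega_j$ are independent and uniform on $[0,R]$. Observe

$$y=\Phi Wx+e, \tag{10}$$

run NIHT with the matrix $\Phi$, and multiply the result by $W^{-1}$.

*Corollary 4:* For all $\delta,\rho\in(0,1)$ there are $R$ and $C$ with the following property. Let $\delta N\le M\le N$, $k=K\le\rho M$ and $x^0=0$. For each fixed $x\in\mathbb R^N$, with probability at least $1-C\exp(-M/C)$, for every $e$,

$$\|x-W^{-1}x^n\|\le C\big(\exp(-n/C)\|y\|+\|x-H_K(x)\|+\|e\|\big). \tag{11}$$

Here the range of gains $2^R$ is doubly exponential in $1/(1-\rho)$. A much smaller range suffices if $k$ is raised gradually, an idea used for hard thresholding pursuit in [12]. Given $\theta$, $\chi$ and a noise bound $\eta>0$, *graded NIHT* starts from $z=0$ and $k=s$, with $s$ as in (5), and repeats the following.

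- If $\|r\|\le12\eta$, stop and return $z$.
- Perform one NIHT iteration.
- If $\|r\|^2$ fell by a fraction smaller than $1/(54\chi)$, increase $k$ by $\theta$ and add any $\theta$ new indices to $\Gamma$.

*Theorem 5:* There is a constant $C$ with the following property. Let $0<\epsilon\le1$, $N\ge2K$ and

$$M\ge(1+\epsilon)K,\qquad R=C\epsilon^{-7}\log(3N/K)\le K.$$

Put $\theta=\lceil12K/R\rceil$ and $\chi=256\kappa/\epsilon^2$, and fix any $K$-sparse $x$. With probability at least $1-R2^{-\theta}-2\exp(-\epsilon^2K/1024)$, for every $e$ with $\|e\|\le\eta$, graded NIHT applied to (10) stops after $O(R+\epsilon^{-2}\log(2+\|y\|/\eta))$ iterations, and

$$\|x-W^{-1}z\|\le\frac{104}{\epsilon}\left(\frac{3N}K\right)^{C\epsilon^{-7}}\eta. \tag{12}$$

Both results are proved in Appendix D. For fixed $\epsilon$, the probability in Theorem 5 tends to one as $N\to\infty$ whenever $K\ge\log^2N$.

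### D. Comparison to Other Methods

It is known that unequal magnitudes can help. This was shown for orthogonal matching pursuit [10] and for sparse Bayesian learning [11], under separation conditions between successive coefficients. Theorem 2 allows a linear number of coefficients of equal size, and a dynamic range that does not grow with $N$.

Unequal column gains are also an established device. They appear as power allocation in sparse superposition codes [13], and Xu and Cho [14] use them to raise the threshold of reweighted $\ell_1$ minimization.

Wu and Verdú [15] identified the limit of stable recovery for unrestricted decoders. Spatially coupled matrices with message passing attain it efficiently [16], [17]. The theorem in [17] concerns linear sparsity and a decoder that knows the empirical law of the signal. Corollary 4 and Theorem 5 use no such law, and Theorem 5 also covers sublinear sparsity.

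## V. CONCLUSION

Descent, together with the lower bound on the step size, guarantees recovery by NIHT far outside the near-isometric regime. For spread signals the guarantee extends to $K=M$, and random column gains make any fixed signal spread.

Two limitations should be stated. First, the constants are large, and our results do not locate the transition for Gaussian or equal-magnitude coefficients. Second, Theorem 3 is sharp for convergence from arbitrary starting states. The threshold for the particular start $x^0=0$ may be lower, and we have not determined it.

## APPENDIX A
## PROOF OF THEOREM 1

*Lemma 6:* Let $v$ be $\theta$-spread and let $|J|=\ell\theta$ for an integer $\ell\ge1$. If no entry indexed by $U$ is larger in magnitude than any entry indexed by $J$, then $\|v_U\|\le2^{2-\ell}\|v_J\|$.

*Proof:* Put $u=\min_{j\in J}|v_j|$. Summing over octaves gives $\|v_U\|^2\le\frac43\theta u^2$. The $\theta$ largest magnitudes in $v_J$ are each at least $2^{\ell-1}u$, so $\|v_J\|\ge2^{\ell-1}u\sqrt\theta$. ∎

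Let $\Delta=\|r\|^2-\|y-\Phi z'\|^2$ be the decrease in cost during one iteration.

*Lemma 7:* Suppose that the accepted step satisfies $\mu\ge1/B$. If $F\subseteq\Gamma$, $J\cap\Gamma=\emptyset$ and $|J|\le|F|$, then

$$\Delta\ge\frac{\|g_\Gamma\|^2}B,\qquad3\Delta\ge\frac{\|g_{\Gamma\cup J}\|^2}B-2B\|z_F\|^2. \tag{13}$$

*Proof:* By (3), $\Delta\ge2\langle g,z'-z\rangle-\|z'-z\|^2/\mu$. The vector $z'$ maximizes this expression among $k$-sparse vectors. Hence, for every $k$-sparse $v$,

$$\Delta\ge2\langle g,v-z\rangle-B\|v-z\|^2.$$

The choice $v=z+g_\Gamma/B$ gives the first inequality. The choice $v=(z+g/B)_{(\Gamma\cup J)\setminus F}$ gives

$$\Delta\ge\frac{\|g_{\Gamma\cup J}\|^2-\|g_F\|^2}B-2\langle g_F,z_F\rangle-B\|z_F\|^2\ge\frac{\|g_{\Gamma\cup J}\|^2-2\|g_F\|^2}B-2B\|z_F\|^2.$$

Adding twice the first inequality gives the second. ∎

The next lemma refines the exchange argument of [6].

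*Lemma 8:* Let $x$ be $\theta$-spread with support $S$. Let $\chi\ge\max\{1,\kappa\beta^2/\alpha^2\}$, and define $t,s$ by (5). Assume that

- $\|\Phi v\|\le\beta\|v\|$ for $v$ supported on $S$;
- $\|\Phi v\|\ge\alpha\|v\|$ for $v$ supported on $\Gamma$ together with at most $t$ elements of $S$;
- the accepted step satisfies (4).

Then

$$\|x-z\|\le2(\|r\|+\|e\|)/\alpha. \tag{14}$$

If also $|\Gamma\setminus S|\ge s$ and $\|r\|\ge6\|e\|$, then $\Delta\ge\|r\|^2/(54\chi)$.

*Proof:* Let $J$ index the $t$ largest entries of $x$ in $S\setminus\Gamma$, or all of them if there are fewer. Put $U=S\setminus(\Gamma\cup J)$ and $h=(x-z)_{\Gamma\cup J}$. Then $x-z=h+x_U$ and $\|x_J\|\le\|h\|$. Either $U$ is empty or Lemma 6 applies, so

$$\|x_U\|\le\frac{\|h\|}{4\sqrt\chi},\qquad\|\Phi x_U\|\le\frac\alpha4\|h\|\le\frac14\|\Phi h\|.$$

Consequently,

$$\|r-\Phi h\|\le\tfrac14\|\Phi h\|+\|e\|. \tag{15}$$

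This gives $\|\Phi h\|\le\frac43(\|r\|+\|e\|)$. As $\|x-z\|\le\frac54\|h\|$, (14) follows.

Now assume the two additional conditions. By (15), $6\|e\|\le\frac54\|\Phi h\|+\|e\|$. Hence $\|e\|\le\frac14\|\Phi h\|$ and $\|r-\Phi h\|\le\frac12\|\Phi h\|$. It follows that $\langle g,h\rangle=\langle r,\Phi h\rangle\ge\frac12\|\Phi h\|^2$, and therefore

$$\|g_{\Gamma\cup J}\|\ge\tfrac\alpha2\|\Phi h\|,\qquad\|r\|\le\tfrac32\|\Phi h\|. \tag{16}$$

Let $F$ index the $t$ smallest magnitudes of $z$ in $\Gamma\setminus S$. On $\Gamma\setminus S$ we have $h=-z$, so $\|z_F\|^2\le(t/s)\|h\|^2$. Lemma 7 with $B=\chi\alpha^2$ gives

$$3\Delta\ge\left(\frac1{4\chi}-\frac{2\chi t}s\right)\|\Phi h\|^2\ge\frac{\|\Phi h\|^2}{8\chi}\ge\frac{\|r\|^2}{18\chi}.\qquad∎$$

Under (6), every state has $|\Gamma\setminus S|\ge s$, and Lemma 8 applies with $\alpha=\alpha_{k+t}$ and $\beta=\beta_{2k}$. The residual norm never increases, so

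$$\|r^n\|\le\max\{6\|e\|,\ \exp(-n/(108\chi))\|r^0\|\}.$$

Substitution in (14) proves Theorem 1.

## APPENDIX B
## PROOF OF THEOREM 2

We use two facts about Gaussian matrices.

(G1) The singular values of an $m\times j$ standard Gaussian matrix, $j\le m$, lie within $\sqrt j+u$ of $\sqrt m$, except with probability $2\exp(-u^2/2)$ [18].

(G2) For $2\le|\Gamma|=j\le M$ and $p=M-j+1$, we have $\mathbb P(\sigma_{\min}(\Phi_\Gamma)\le u)\le(3uM/p)^p$ [19, Prop. A.3].

A union bound in (G2) shows that, except with probability $3^{-p}$,

$$\alpha_j\ge\frac p{9M}\binom Nj^{-1/p}. \tag{17}$$

Take $j=\lfloor(1+\rho)M/2\rfloor$. Except with exponentially small probability,

$$\alpha_j\ge\alpha:=\frac{1-\rho}{18}\,2^{-2/(\delta(1-\rho))},\qquad\|\Phi\|\le\beta:=2+\delta^{-1/2}.$$

Put $\chi=\kappa\beta^2/\alpha^2$, and take $q$ small enough that $k+s\le j$. Theorem 1 then gives part (b).

For part (a), Lemma 8 covers the states with $|\Gamma\setminus S|\ge s$. For any other state, put $F=\Gamma\setminus S$ and $J=S\setminus\Gamma$, so that $|J|\le|F|<s$. There are at most $(3N/s)^{2s}$ such sets $\Gamma$.

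Fix one of them and let $z^\circ=\Phi_\Gamma^\dagger\Phi x$. Then $z^\circ_F=(\Phi_\Gamma^\dagger\Phi x_J)_F$. The vector $\Phi x_J$ is Gaussian with covariance $\|x_J\|^2I/M$ and is independent of $\Phi_\Gamma$. The map $v\mapsto(\Phi_\Gamma^\dagger v)_F$ has rank at most $s$, and it has norm at most $1/\alpha$ on the event above. Thus, outside a further event of probability $2\exp(-u^2/2)$,

$$\|z_F^\circ\|\le\frac{\sqrt s+u}{\alpha\sqrt M}\|x_J\|.$$

Take $u=\alpha\sqrt M/(20\chi)$. Decrease $q$ until $\sqrt s\le u$ and $2s\log(3N/s)\le u^2/4$. Except with exponentially small probability, we then have $\|z_F^\circ\|\le\|x_J\|/(10\chi)$ for all these sets $\Gamma$.

Let $h=x-z$, and suppose that $\|r\|\ge11\chi\|e\|$. Since $r=\Phi h+e$, we have $\|e\|\le\|\Phi h\|/(10\chi)$, and (16) holds as before. The identity $g_\Gamma=\Phi_\Gamma^T\Phi_\Gamma(z^\circ-z)+\Phi_\Gamma^Te$ gives

$$\|z_F\|\le\|z_F^\circ\|+\frac{\|e\|}\alpha+\frac{\|g_\Gamma\|}{\alpha^2}\le\frac{\|\Phi h\|}{5\chi\alpha}+\frac{\|g_\Gamma\|}{\alpha^2}.$$

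Using both inequalities in (13) with $B=\chi\alpha^2$, we obtain

$$(3+4\chi^2)\Delta\ge\left(\frac14-\frac4{25}\right)\frac{\|\Phi h\|^2}\chi\ge\frac{\|r\|^2}{25\chi}.$$

So, in every state, $\Delta\ge\|r\|^2/(175\chi^3)$ unless $\|r\|<11\chi\|e\|$. Together with (14), this proves (8). ∎

## APPENDIX C
## PROOF OF THEOREM 3

In this appendix, "with high probability" means with probability tending to one.

### A. Above the Threshold

Apply (17) with $j=2k-K=(1+o(1))K$, and apply (G1) with a union bound. With high probability,

$$\alpha_j\ge N^{-(1-a)/(\lambda-1)-o(1)},\qquad\beta_{2k}^2=O(\log N).$$

We may therefore take $\chi=N^{2(1-a)/(\lambda-1)+o(1)}$, which gives $s=N^{b+4(1-a)/(\lambda-1)+o(1)}$. If $\lambda>\lambda^\star$, this exponent is smaller than $a$. Then $t\le s\le k-K$ for large $N$, and Theorem 1 proves part (a).

### B. A Covering Lemma

For part (b) we need to approximate an unrelated vector by few columns. We combine a second moment bound with concentration, a strategy due to Frieze [20]. Related second moment calculations appear in [21].

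*Lemma 9:* Let $j=N^{a+o(1)}$, $M/j\to\lambda'>1$ and $0<\omega<(1-a)/(\lambda'-1)$. Let $w\sim\mathcal N(0,2I/M)$ be independent of $\Phi$. With high probability, $w$ is within distance $N^{-\omega}$ of the span of some $(1+o(1))j$ columns of $\Phi$.

*Proof:* Put $m=M-j$, $\varepsilon=N^{-\omega}/2$ and $v=w/\|w\|$. Let $D(A)$ be the distance from $v$ to the span of $\Phi_A$. For $|A|=j$, the variable $D(A)^2$ has the $\mathrm{Beta}(m/2,j/2)$ law, so $D(A)$ has density proportional to $u^{m-1}(1-u^2)^{j/2-1}$. Let $p_0=\mathbb P(D(A)\le\varepsilon)$. The second factor of the density is decreasing, so

$$\mathbb P(D(A)\le\varepsilon/u)\le u^{-m}p_0,\qquad0<u\le1. \tag{18}$$

Taking $u=\varepsilon$ gives $p_0\ge\varepsilon^m$. Hence $Y:=\binom Njp_0\ge\exp(c_1j\log N)$ for some $c_1>0$.

*First moment.* Put $\ell=\lceil j/\sqrt{\log N}\rceil$ and $\zeta=(\log N)^{-1/4}$. Call a $j$-set $A$ *good* if

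- $D(A)\le\varepsilon$;
- $D(A_0)\ge1-\zeta$ for all $A_0\subset A$ of size $\ell$;
- $D(A_0)\ge1/\log N$ for all $A_0\subset A$ of size $j-\ell$.

Fix $\Phi$ with columns in general position. The normalized projection $v_A$ of $v$ onto the span of $\Phi_A$ is uniform on the unit sphere of that span and independent of $D(A)$. For $A_0\subset A$, the value $D(A_0)$ is at least the distance from $v_A$ to the span of $\Phi_{A_0}$.

Consider the squared length of the projection of $v_A$ onto a fixed $\ell$-dimensional subspace of the span of $\Phi_A$. By [22, Lemma 2.2], it exceeds $\gamma\ell/j$ (for $\gamma>1$), or falls below $\gamma\ell/j$ (for $\gamma<1$), with probability at most $\exp(\frac\ell2(1-\gamma+\log\gamma))$. A given subset therefore violates the second condition with probability at most $\exp(-\ell(\log N)^{1/4}/3)$. It violates the third with probability at most $(3(\log N)^{-3/2})^{\ell/2}$. Both bounds hold conditionally on $D(A)$.

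There are at most $(3\sqrt{\log N})^\ell$ subsets of each size, so both union bounds tend to zero. The number $X$ of good sets thus satisfies $\mathbb E_vX\ge Y/2$.

*Second moment.* Condition on $v$ and $\Phi_A$, with $A$ good, and let $A'$ be another $j$-set. The ratio $D(A')^2/D(A\cap A')^2$ has the $\mathrm{Beta}(m/2,|A'\setminus A|/2)$ law, which stochastically dominates $\mathrm{Beta}(m/2,j/2)$. By (18), $A'$ is good with conditional probability at most $p_0D(A\cap A')^{-m}$. We sum over three ranges.

- Sets with $|A\cap A'|\le\ell$ contribute at most $Y(1-\zeta)^{-m}=Y\exp(o(M))$.
- Sets with $\ell<|A\cap A'|\le j-\ell$ contribute at most $Y2^j(j/N)^\ell(\log N)^m=o(Y)$.
- The remaining sets, including $A$, number at most $2^jN^\ell=o(Y)$.

Therefore $\mathbb EX^2\le Y^2\exp(o(M))$.

Let $L(w)$ be the least number of columns whose span is within $N^{-\omega}$ of $w$. If $X>0$ and $\|w\|\le2$, then $L(w)\le j$. Apply Markov's inequality to $\mathbb E_vX^2$, and then use $\mathbb P_v(X>0)\ge(\mathbb E_vX)^2/\mathbb E_vX^2$. As $\|w\|$ is independent of $v$, we find that with high probability over $\Phi$,

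$$\mathbb P_w(L(w)\le j)\ge\exp(-h), \tag{19}$$

for a deterministic sequence $h=o(M)$. We may assume that $h\to\infty$.

*Concentration.* Let $\Psi$ consist of the first $4M$ columns. By (G1), $\frac12I\preceq\Psi\Psi^T\preceq10I$ with high probability. Fix $\Phi$ satisfying this and (19). Write

$$w=\sqrt{2/M}\,\big(\Psi\xi/\sqrt{10}+v'\big),$$

where $\xi$ is standard Gaussian and $v'\sim\mathcal N(0,I-\Psi\Psi^T/10)$ is independent of $\xi$. Put $\varphi(v')=\mathbb P_\xi(L(w)\le j)$, and let $F_0$ be the standard normal distribution function. The covariance of $\Psi\xi/\sqrt{10}$ is at least $I/20$, so the Neyman–Pearson lemma shows that $F_0^{-1}\circ\varphi$ is $\sqrt{20}$-Lipschitz.

By (19), $\varphi\ge\frac12\exp(-h)$ with probability at least $\frac12\exp(-h)$. Gaussian concentration then gives $F_0^{-1}(\varphi(v'))\ge-O(\sqrt h)$ with high probability, that is, $\varphi(v')\ge\exp(-O(h))$.

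Fix such a $v'$. Changing one coordinate of $\xi$ moves $w$ along one column, and so changes $L(w)$ by at most one. The lower tail of the bounded differences inequality gives $\mathbb E_\xi L\le j+O(\sqrt{hM})$. Its upper tail then gives $L(w)\le j+o(M)$ with high probability. ∎

### C. Below the Threshold

Since $\lambda<\lambda^\star$, we can choose $\omega$ with

$$\frac{a-b}4<\omega<\frac{1-a}{\lambda-1}. \tag{20}$$

Put $f=2\lceil K/\log^2N\rceil$ and $\tau=1/(100\sqrt f)$. By (G1), with high probability all columns have norm at most $2$ and $\alpha_{2f}\ge0.9$.

*The support.* Fix a partition of the indices into sets $J,F,E_0,P$ with $|J|=\theta$, $|F|=f$ and $|E_0|=K$. Let $u_J$ and $u_F$ be the unit vectors that are constant and positive on $J$ and on $F$. Put

$$p=\Phi u_J,\qquad w=p+\Phi u_F.$$

Apply Lemma 9 to $\Phi_P$ with $j=\lfloor(1-2\nu)K\rfloor$, where $\nu>0$ is a small constant. With high probability there is $Z\subset P$, with $|Z|\le(1-\nu)K$, such that the residual $r_0$ of $w$ after projection onto the span of $\Phi_Z$ has norm $O(N^{-\omega})$.

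While some $i\in P$ has $|\langle\phi_i,r_0\rangle|>\tau$, add $i$ to $Z$ and update $r_0$. Each addition lowers $\|r_0\|^2$ by at least $\tau^2/4$, so there are only $o(f)$ additions. The final set $Z$ can be taken to depend only on $(w,\Phi_P)$.

Let $E$ consist of the first $k-f-|Z|$ elements of $E_0$, and put

$$\Gamma=Z\cup E\cup F,\qquad\bar z=\Phi_\Gamma^\dagger p,\qquad\bar r=p-\Phi\bar z.$$

Since $F\subset\Gamma$, the vector $\bar r$ is also the residual of $w$ after projection onto the span of $\Phi_\Gamma$. In particular, $\|\bar r\|=O(N^{-\omega})$. We claim that with high probability

$$\min_{i\in F}|\bar z_i|\ge50\tau,\qquad\max_{i\notin\Gamma}|\langle\phi_i,\bar r\rangle|\le2\tau. \tag{21}$$

*The first bound in (21).* Condition on $(w,\Phi_P,\Phi_{E_0})$. Then $\Phi_F=\frac12wu_F^T+G$, where $G$ has independent centered Gaussian rows with covariance $(I-\frac12u_Fu_F^T)/M$.

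Let $Q$ project onto the orthogonal complement of the span of $\Phi_{Z\cup E}$. Its rank is a positive fraction of $M$. By (G1) and $\|Qw\|=o(1)$, the smallest singular value of $Q\Phi_F$ is bounded below by a constant with high probability. Hence

$$\xi:=\bar z_F+u_F=(Q\Phi_F)^\dagger Qw$$

has norm $O(N^{-\omega})$.

The conditional law of $\Phi_F$ is invariant under right multiplication by orthogonal matrices that fix $u_F$. The component of $\xi$ orthogonal to $u_F$ therefore has a uniform direction. Thus $\|\xi\|_\infty=O(N^{-\omega}\sqrt{\log N/f})=o(\tau)$ with high probability. The entries of $u_F$ equal $100\tau$, which proves the bound.

*The second bound in (21).* There are three kinds of index.

For $i\in J$, write $\phi_i=p/\sqrt\theta+\tilde\phi_i$. The Gaussian vector $\tilde\phi_i$ has covariance at most $I/M$ and is independent of $\bar r$. Since $\langle p,\bar r\rangle=\|\bar r\|^2$, with high probability all $i\in J$ satisfy

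$$|\langle\phi_i,\bar r\rangle|=O\big(N^{-2\omega}/\sqrt\theta+N^{-\omega}\sqrt{\log N/M}\big)=o(\tau).$$

The last step uses the left inequality in (20).

For $i\in E_0\setminus E$, the column $\phi_i$ is independent of $\bar r$ given $(w,\Phi_P)$. The same estimate holds without its first term.

For $i\in P\setminus Z$, condition on $(w,\Phi_P)$. The law of $(\Phi_E,\Phi_F)$ is invariant under the orthogonal maps of $\mathbb R^M$ that fix $w$ and the columns of $\Phi_Z$. Hence

$$\bar r=\frac{\|\bar r\|^2}{\|r_0\|^2}\,r_0+r_1,$$

where $r_1$ has a uniform direction in a space of dimension $M-|Z|-1$. The first term contributes at most $\tau$ to $|\langle\phi_i,\bar r\rangle|$. With high probability, the second contributes $O(N^{-\omega}\sqrt{\log N/M})=o(\tau)$ for all such $i$. This proves (21).

*The signal.* Let $x=u_J+x_0$, where $x_0$ is supported on $Z\cup E$ with entries $T,2T,4T,\ldots$ for some $T\ge2$. This vector is $\theta$-spread and has $k-f+\theta\le K$ nonzero entries. Its least squares estimate on $\Gamma$ is $z^\circ=x_0+\bar z$, with residual $\bar r$.

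Start NIHT on $\Gamma$ at any $z$ with $\|\Phi(z-z^\circ)\|<\varepsilon_0$. While $\Gamma$ is unchanged, descent preserves this inequality, and every step size is at most $1/\alpha_k^2<\infty$. Taking $\varepsilon_0$ small makes $z-z^\circ$, $g-\Phi^T\bar r$ and $\mu g_\Gamma$ as small as we wish. In particular,

$$\min_{i\in F}\min\{|z_i|,|z_i+\mu g_i|\}\ge40\tau,\qquad\|g\|_\infty\le3\tau.$$

None of $\bar z$, $\bar r$ and $\alpha_k$ depends on $T$. We can therefore take $T$ so large that no proposal removes an index of $Z\cup E$.

Suppose that an accepted proposal has $\Gamma'\ne\Gamma$. An outside index must then displace an index of $F$, which forces $\mu\ge40/3$.

On the other hand, the part of $z'-z$ on the symmetric difference of $\Gamma$ and $\Gamma'$ is $2f$-sparse and has norm at least $40\tau$. The remaining part, $\mu g_{\Gamma\cap\Gamma'}$, is arbitrarily small. Since $\alpha_{2f}\ge0.9$, we get $\|\Phi(z'-z)\|^2\ge\frac12\|z'-z\|^2$ for small $\varepsilon_0$. Condition (2) now gives $\mu\le2$, a contradiction.

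The iterates therefore vanish on $J$, and $\|x-x^n\|\ge1$ for all $n$. ∎

## APPENDIX D
## PROOFS OF COROLLARY 4 AND THEOREM 5

*Lemma 10:* If $x$ is a fixed $K$-sparse vector and $\theta\ge12K/R$, then $Wx$ is $\theta$-spread with probability at least $1-R2^{-\theta}$.

*Proof:* Every octave lies in some interval $(2^i,2^{i+2}]$ with $i\in\mathbb Z$. Let $m_i$ be the expected number of magnitudes of $Wx$ in this interval. Then $m_i\le2K/R$ and $\sum_im_i\le2K$. By independence, the probability that some interval contains at least $\theta$ magnitudes is at most

$$\sum_i\frac{m_i^\theta}{\theta!}\le\frac{R(2K/R)^\theta}{\theta!}\le R\left(\frac{6K}{R\theta}\right)^\theta\le R2^{-\theta}.\qquad∎$$

For Corollary 4, take $q$ from Theorem 2, and put $R=13/q$ and $\theta=\lfloor qM\rfloor$. For large $M$, Lemma 10 applies to $H_K(x)$. Use Theorem 2(a) with signal $WH_K(x)$ and noise $e+\Phi W(x-H_K(x))$. The bounds $\|\Phi\|\le2+\delta^{-1/2}$, $\|W\|\le1$ and $\|W^{-1}\|\le2^R$ give (11).

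We now prove Theorem 5. Put $\bar x=Wx$ and let $S$ be its support. By Lemma 10, we may assume that $\bar x$ is $\theta$-spread.

*Isometry near $S$.* Put $\alpha=\epsilon/8$ and $\beta=2$, so that $\chi=\kappa\beta^2/\alpha^2$. By (5), $s=O(\epsilon^{-4}\log(2/\epsilon)K/R)$. For large $C$, it follows that

$$6s\le\epsilon^2K/256,\qquad6s\log(N/(2s))\le\epsilon^2K/1024.$$

Apply (G1), with $u=\epsilon\sqrt K/16$, to each union of $S$ with $6s$ other indices, and use $\sqrt{K/M}\le1-\epsilon/4$. Except with probability $2\exp(-\epsilon^2K/1024)$,

$$\alpha\|v\|\le\|\Phi v\|\le\beta\|v\|\quad\text{whenever }|\operatorname{supp}(v)\setminus S|\le6s. \tag{22}$$

*An invariant.* Say that the algorithm is at level $i$ when $k=s+i\theta$. Put $\bar x^{(i)}=H_{i\theta}(\bar x)$ and $\sigma_i=\|\bar x-\bar x^{(i)}\|$. We show by induction that every state at level $i$ satisfies

$$|\Gamma\setminus S|\le3s,\qquad\text{and}\qquad\|r\|\le12\beta\sigma_{i-1}\ \text{ if }i\ge1. \tag{23}$$

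This holds initially. Assume it for a state with $\|r\|>12\eta$. By (22), every step size tried is at most $1/\alpha^2$.

We first show that every proposal has $|\Gamma'\setminus S|\le2s$. This is clear for $i=0$. For $i\ge1$, (23) gives $\sigma_{i-1}>0$, so $\bar x^{(i-1)}$ has exactly $(i-1)\theta$ nonzero entries. If $|\Gamma'\setminus S|>2s$, then $\Gamma'$ omits more than $s-\theta$ of them.

Put $\ell=\lceil\log_2\chi\rceil+8$, so that $\ell\theta\le s-\theta$. Choose a set $J$ of $\ell\theta$ omitted indices and a set $F\subset\Gamma'\setminus S$ of the same size. With $v=z+\mu g$, thresholding implies $\|v_J\|\le\|v_F\|$. Using (22), (23) and $\eta<\|r\|/12$, we get

$$\|\bar x_J\|\le\sqrt2\,\|(\bar x-v)_{J\cup F}\|\le\sqrt2\left(\frac{\|r\|+\eta}\alpha+\frac{\beta\|r\|}{\alpha^2}\right)\le36\chi\sigma_{i-1}.$$

But Lemma 6 gives $\|\bar x_J\|\ge2^{\ell-2}\sigma_{i-1}\ge64\chi\sigma_{i-1}$, a contradiction.

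The first part of (23) is therefore preserved, even if $\theta$ indices are then added. Every proposed increment has at most $5s$ entries outside $S$, so (4) holds.

Now apply Lemma 8 to the signal $\bar x^{(i)}$, whose associated noise has norm at most $\eta+\beta\sigma_i$. At least $s$ indices of $\Gamma$ lie outside its support. The level can thus be raised only if

$$\|r\|<6\eta+6\beta\sigma_i.$$

Since $\|r\|>12\eta$, this implies $\|r\|<12\beta\sigma_i$. The residual norm never increases, so the second part of (23) is preserved as well.

*Termination.* Raising the level requires $\sigma_i>0$, which can happen at most $\lceil K/\theta\rceil=O(R)$ times. Every other iteration multiplies $\|r\|^2$ by at most $1-1/(54\chi)$. This gives the stated iteration count. At termination, (22) and (23) give $\|\bar x-z\|\le13\eta/\alpha$. Since $\|W^{-1}\|\le2^R$, (12) follows. ∎
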